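# Uniformly Most Powerful Differentially Private Analysis of Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Swanberg et al. found by simulation that private analysis of variance (ANOVA) works best when squared deviations are replaced by absolute deviations. We prove that, once the deviations are taken from the median of the group means, this choice is optimal among *all* differentially private tests. Our setting is a balanced design with bounded data, in the large-sample limit where sampling error and privacy noise have the same order. If privacy is stronger than a threshold depending only on the number of groups, one test has the greatest possible guaranteed power against every configuration of group means at once. With three or more groups, no public test has this property. At any other privacy level, the same test is exactly optimal whenever the means satisfy an explicit separation condition. We also show that equal group sizes are not always least favorable for the earlier statistic, contrary to what had been conjectured.

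## 1 Introduction

A researcher who measures an outcome in $k$ groups usually begins by asking whether the group means differ. For public data the choice of test is settled by a theorem. In the normal model, the $F$-test is uniformly most powerful among tests invariant under a natural group of transformations, which includes rotations of the group means [13].

Under differential privacy the choice has instead been made by experiment. Swanberg et al. [1] compared statistics built from $\sum_j n_j|\bar y_j-\bar y|^q$ and found that $q=1$ needs an order of magnitude less data than $q=2$. Such experiments cannot tell us whether another large improvement lies outside the family being compared.

There is also reason to doubt that a best test exists. The privacy constraint is not preserved by rotations, so the available symmetries are relabeling the groups and shifting all the means together. In the public setting with $k\ge3$, the best test with these symmetries depends on the alternative. One test is best when a single group stands out, and another when the means are evenly spaced.

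We show that strong privacy removes this dependence. A single test becomes best against every alternative, and it adds Laplace noise to
$$n\sum_{j=1}^k\bigl|\bar y_j-\operatorname{median}(\bar y_1,\dots,\bar y_k)\bigr|.$$
The optimality is exact on a whole interval of values of the ratio of sampling error to privacy noise.

### 1.1 Contributions and organization

Section 2 gives definitions and reviews earlier work. Section 3 presents the statistic, shows that its sensitivity is at most 1, and computes $p$-values without knowledge of the mean, variance or shape of the distribution.

Section 4 contains the main result, Theorem 4. We reduce optimality to a stochastic ordering between the spacings of two tilted Gaussian vectors. Appendices A and B prove this ordering, first for all alternatives under strong privacy, and then for separated alternatives at any privacy level.

Section 5 shows that some restriction on the privacy level is necessary. It also treats unknown group sizes and disproves the conjecture of [1] about them.

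## 2 Background

### 2.1 Hypothesis Testing and One-way ANOVA

A database $\mathbf x$ has $N$ rows, each with a group label in $\{1,\dots,k\}$ and a value $y_i\in[0,1]$. Group $j$ has index set $C_j$, size $n_j$ and mean $\bar y_j$. The grand mean is $\bar y$. The number $k\ge2$ is fixed. Until Section 5.3 the design is balanced, so $n_j=n=N/k$.

The null hypothesis $H_0$ says that the values are i.i.d. from an unspecified distribution on $[0,1]$. A test is described by its rejection probability $\psi(\mathbf x)$. A sequence of tests has *asymptotic level* $\alpha\in(0,1)$ if $\limsup_n\sup_{H_0}\mathbb E\psi_n\le\alpha$.

Fix $m\in(0,1)$ and $0<\sigma^2\le m(1-m)$.

**Definition 1 (Local Alternative).** A local alternative with effect $\theta\in\mathbb R^k$ is a sequence of models, one for each large $n$, in which the values are independent, and those in group $j$ share a distribution with mean $m+\sigma\theta_j/\sqrt n$ and variance tending to $\sigma^2$.

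We write $\omega\theta$ for a permutation of the coordinates of $\theta$, and $\mathbf 1$ for the all-ones vector.

**Definition 2 (Guaranteed Power).** The guaranteed power $\Pi(\theta)$ of a sequence of tests is the infimum of $\liminf_n\mathbb E\psi_n$ over all local alternatives whose effect has the form $\omega\theta+a\mathbf 1$, $a\in\mathbb R$.

The infimum runs over the names of the groups, a common shift, and the shapes of the distributions. Both the size and the pattern of the effect are held fixed.

### 2.2 Differential Privacy

Two databases are *neighbors* if they differ in one row, whose label and value may both change. A mechanism is *$\varepsilon$-differentially private* if the probability of any set of outputs changes by a factor of at most $e^\varepsilon$ between neighbors. For a test this means
$$\psi(\mathbf x)\le e^\varepsilon\psi(\mathbf x'),\qquad 1-\psi(\mathbf x)\le e^\varepsilon\bigl(1-\psi(\mathbf x')\bigr).$$

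The *sensitivity* of a statistic is its largest change between neighbors. Adding Laplace noise $\mathsf{Lap}(s/\varepsilon)$ to a statistic of sensitivity at most $s$ is $\varepsilon$-differentially private. Privacy parameters add under composition and are preserved by post-processing [5].

A group sum has standard deviation about $\sigma\sqrt n$, while the noise has scale $1/\varepsilon$. To keep both in the limit we assume throughout that
$$\varepsilon_n\sigma\sqrt n\to c\in(0,\infty).\tag{1}$$

### 2.3 Related Work

The closest result is that of Awan and Slavković [6], who found uniformly most powerful private tests for one binomial proportion. Awan and Vadhan [7] extended it to other privacy definitions. We take from these papers the view of privacy as a set of linear constraints on $\psi$, which an optimal test makes tight. In their problem the sufficient statistic is one-dimensional and totally ordered.

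For simple hypotheses, Canonne et al. [8] determine the sample complexity up to a constant factor. Chen, Pasupathy and Awan [9] match public efficiency in one-parameter problems, in a regime where the noise is asymptotically negligible. For multi-parameter problems, minimax rates are known up to constant or logarithmic factors in distribution testing [10], two-sample testing [11] and regression [12]. Absolute-value statistics and coupling arguments already appear in [10].

To our knowledge, no earlier work finds a private test that is exactly optimal, simultaneously over a multi-dimensional set of alternatives, while both sources of error are present.

### 2.4 Prior work on private ANOVA

Campbell et al. [2] added noise to the two sums of squares in the $F$-statistic. Swanberg et al. [1] replaced these with absolute deviations. The numerator of their statistic $F_1$ is $SA=\sum_jn_j|\bar y_j-\bar y|$, and it receives noise of scale $4/(0.7\varepsilon)$. Couch et al. [3] applied absolute deviations to ranks, and Kazan et al. [4] used a subsampling method. These papers evaluate their tests against one another and do not bound the power of all private tests.

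## 3 A Median-Centered Test Statistic

### 3.1 The $SM$ Statistic

For $u\in\mathbb R^k$ let
$$\|u\|=\min_{a\in\mathbb R}\sum_j|u_j-a|.$$
The minimum is attained at a median of the $u_j$. This is a norm on $V=\{u:\sum_ju_j=0\}$. We write $|u|$ for the Euclidean norm and $|u|_1$ for the $\ell_1$ norm, so $\|u\|\le|u|_1\le\sqrt k\,|u|$.

**Definition 3 ($SM$).** Let $T_j=\sum_{i\in C_j}(y_i-\frac12)$ and $SM(\mathbf x)=\|(T_1,\dots,T_k)\|$.

On a balanced database this is the statistic displayed in the introduction. We also use the total variance $v=N^{-1}\sum_i(y_i-\bar y)^2$.

### 3.2 A Private Approximation of $SM$

**Theorem 1 (Sensitivity).** The sensitivity of $SM$ is at most 1, and that of $v$ is at most $1/N$.

*Proof.* Suppose a value $y$ is replaced by $y'$. The vector $T$ moves in $\ell_1$ by $|y-y'|\le1$ if the label is unchanged, and by $|y-\frac12|+|y'-\frac12|\le1$ otherwise. Next, $v$ is the minimum over $a\in[0,1]$ of $N^{-1}\sum_i(y_i-a)^2$, and each of these functions has sensitivity at most $1/N$. ∎

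Let $Z$ be a standard Gaussian vector and $\Lambda$ an independent $\mathsf{Lap}(1)$ variable.

> **Algorithm 1** median_ANOVA$(\mathbf x,\varepsilon,\alpha)$
>
> 1. Set $\rho=1-N^{-1/4}$.
> 2. Set $\widehat{SM}=SM(\mathbf x)+\mathsf{Lap}\bigl(1/(\rho\varepsilon)\bigr)$.
> 3. Set $\hat v=v+\mathsf{Lap}\bigl(1/((1-\rho)\varepsilon N)\bigr)$, clipped to $[0,\frac14]$.
> 4. Compute $p=\Pr_{Z,\Lambda}\bigl[\sqrt{n\hat v}\,\|Z\|+\Lambda/(\rho\varepsilon)\ge\widehat{SM}\bigr]$.
> 5. Reject $H_0$ if $p\le\alpha$.

**Theorem 2.** Algorithm 1 is $\varepsilon$-differentially private.

*Proof.* By Theorem 1, steps 2 and 3 use budgets $\rho\varepsilon$ and $(1-\rho)\varepsilon$. The rest is post-processing. ∎

### 3.3 Reference Distribution and $p$-values

Let $t^*$ be the $1-\alpha$ quantile of $c\|Z\|+\Lambda$, and define
$$\beta(\theta)=\Pr\bigl[c\|\theta+Z\|+\Lambda>t^*\bigr].$$

**Theorem 3 (Level and Power).** The rejection probability of Algorithm 1 tends to $\alpha$ uniformly over $H_0$. It tends to $\beta(\theta)$ under every local alternative with effect $\theta$.

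*Proof.* Under a local alternative, the Lindeberg central limit theorem gives $(T-n(m-\frac12)\mathbf 1)/(\sigma\sqrt n)\Rightarrow\theta+Z$. Hence $\varepsilon_n\widehat{SM}\Rightarrow c\|\theta+Z\|+\Lambda$. The noise in $\hat v$ has scale $O(N^{-1/4})$, so $\hat v\to\sigma^2$ in probability. The quantiles of $c'\|Z\|+\Lambda$ are continuous in $c'\ge0$, because this variable has a positive density. The power therefore tends to $\beta(\theta)$.

Any sequence of null distributions has a subsequence whose variances converge to some $\sigma'^2\ge0$. Along it the same argument applies with $\theta=0$ and with $c\sigma'/\sigma$ in place of $c$. The limit is $\alpha$, which proves uniformity. ∎

## 4 Optimality Results

### 4.1 Performance of the test: power

**Theorem 4 (Optimality).** For every $k\ge2$ there is a constant $c_k>0$, depending only on $k$, with the following property. Assume (1). Every sequence of $\varepsilon_n$-differentially private tests of asymptotic level $\alpha$ satisfies
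$$\Pi(\theta)\le\beta(\theta)$$
in each of these cases:

- **(i)** $c\le c_k$, and $\theta$ is arbitrary;
- **(ii)** $c$ is arbitrary, and $\min_{j\ne l}|\theta_j-\theta_l|\ge4c+1.23$.

Moreover, if $c\le0.14$, then $\Pi(\theta)\le\beta(\theta)+6kc^2$ for every $\theta$. Algorithm 1 has $\Pi(\theta)=\beta(\theta)$ for every $\theta$.

The competing tests may use the whole database and may be designed with knowledge of $m$, $\sigma$ and $\theta$.

In the original units, condition (ii) asks that any two means differ by at least $4\varepsilon\sigma^2+1.23\,\sigma/\sqrt n$. The main experiment in [1] has means $0.35,0.5,0.65$ and $\sigma=0.15$. These values satisfy the inequality for all $\varepsilon\le1$ and $n\ge10$.

The theorem has three limitations. It is asymptotic, it concerns balanced designs, and its guarantee is a worst case over the shape of the distribution. For binary outcomes the worst-case family in the proof is the Bernoulli model itself. For a specific continuous shape, a test tailored to that shape or a rank test [3] may do better. We also do not compute $c_k$.

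### 4.2 The limiting problem

From now on $\gamma_\theta$ denotes the Gaussian law $\mathcal N(\theta,I)$ on $V$. We write $\gamma=\gamma_0$, with density $\varphi$. When we work in $V$, the vector $Z$ has law $\gamma$. *Symmetric* means invariant under permutations of the coordinates.

**Definition 4 ($c$-private Test).** A function $\psi:V\to[0,1]$ is $c$-private if, for all $u,u'\in V$,
$$\psi(u)\le e^{c\|u-u'\|}\psi(u'),\qquad1-\psi(u)\le e^{c\|u-u'\|}\bigl(1-\psi(u')\bigr).$$

Let $G$ be the distribution function of $\Lambda$, and put
$$\psi^*(u)=G(c\|u\|-t^*).$$
Both $\log G$ and $\log(1-G)$ are 1-Lipschitz, so $\psi^*$ is $c$-private. Its power function is $\beta$.

**Theorem 5 (Uniformly Most Powerful Test).** Let $\psi$ be symmetric and $c$-private, with $\mathbb E\psi(Z)\le\alpha$. Let $\theta\in V$ and $\tau\ge1$. Then
$$\mathbb E\psi(\theta+\tau Z)\le\mathbb E\psi^*(\theta+\tau Z)$$
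in each of these cases:

- **(i)** $\tau=1$ and $c\le c_k$;
- **(ii)** $\tau=1$ and $\min_{j\ne l}|\theta_j-\theta_l|\ge4c+1.23$;
- **(iii)** $1-1/\tau\ge2\sqrt\pi\,c$.

In case (i) the inequality is strict unless $\theta=0$ or $\psi=\psi^*$.

Case (iii) describes a mixed model, in which Gaussian random effects of variance $\tau^2-1$ are added to arbitrary fixed effects.

The proof uses the cone $W=\{u\in V:u_1\ge\dots\ge u_k\}$. Adding an element of $W$ to a point of $W$ widens, or leaves unchanged, each spacing $u_i-u_{i+1}$. We call a function $H$ *increasing* if it is symmetric and $H(u+u')\ge H(u)$ for all $u,u'\in W$. A Borel set is increasing if its indicator is.

**Lemma 1.** Let $w(u)=\frac12e^{-|c\|u\|-t^*|}$. If $\psi$ is symmetric and $c$-private, then $H=(\psi^*-\psi)/w$ is continuous and increasing.

*Proof.* Continuity and symmetry are clear. On $W$ the norm is linear:
$$\|u\|=\sum_{j\le k/2}(u_j-u_{k+1-j}).$$
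Take $u,u'\in W$ with $u'\ne0$, and parametrize the segment from $u$ to $u+u'$ by $s=c\|\cdot\|-t^*$. By linearity, the points with parameters $s$ and $s'$ are at distance $|s-s'|/c$. Privacy then says that $\psi e^{-s}$ is nonincreasing and $(1-\psi)e^s$ is nondecreasing along the segment. Since
$$H=1-2\psi e^{-s}\quad(s\le0),\qquad H=2(1-\psi)e^s-1\quad(s\ge0),$$
$H$ is nondecreasing in $s$. ∎

For a weight $w>0$, let $\nu_{\theta,\tau}$ be the probability measure on $V$ with density proportional to $w(u)\varphi((u-\theta)/\tau)$. Write $\nu_\theta=\nu_{\theta,1}$. The next two results are proved in Appendices A and B.

**Proposition 1 (Ordering for All Effects).** There is $\kappa_k>0$ with the following property. If $w$ is symmetric and $\log w$ is $\kappa_k$-Lipschitz in the Euclidean norm, then $\nu_\theta(U)>\nu_0(U)$ for every nonzero $\theta\in V$ and every increasing set $U$ with $0<\gamma(U)<1$.

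**Proposition 2 (Ordering with Explicit Constants).** Suppose $w$ is symmetric and $\log w$ is $c$-Lipschitz in $\|\cdot\|$. Under condition (ii) or (iii) of Theorem 5, $\int H\,d\nu_{\theta,\tau}\ge\int H\,d\nu_0$ for every increasing $H$ integrable under both measures.

*Proof of Theorem 5.* Take $w$ and $H$ from Lemma 1. Since $|H|w\le1$, the function $H$ is integrable under every $\nu_{\theta,\tau}$, and
$$\mathbb E(\psi^*-\psi)(\theta+\tau Z)=\mathbb Ew(\theta+\tau Z)\int H\,d\nu_{\theta,\tau}.\tag{2}$$
At $\theta=0$ and $\tau=1$, the level constraint gives $\int H\,d\nu_0\ge0$. Cases (ii) and (iii) now follow from Proposition 2.

For (i), set $c_k=\kappa_k/\sqrt k$, so that Proposition 1 applies to $w$. We may assume $\theta\ne0$. The sets $\{H>z\}$ are increasing, and therefore
$$\int H\,d\nu_\theta-\int H\,d\nu_0=\int_{\mathbb R}\bigl[\nu_\theta(H>z)-\nu_0(H>z)\bigr]\,dz\ge0.$$
If $H$ is not constant, the integrand is positive on an interval, so (2) is positive. If $H$ is constant, the constant is nonnegative, and it is zero only when $\psi=\psi^*$. ∎

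### 4.3 From databases to the limiting problem

A private test can use more than the group means. The next lemma shows that doing so cannot raise its guaranteed power above what is possible in the limiting problem.

**Lemma 2.** For every sequence of $\varepsilon_n$-differentially private tests $\psi_n$ of asymptotic level $\alpha$, there is a symmetric $c$-private $\psi$ with $\mathbb E\psi(Z)\le\alpha$ and $\Pi(\theta)\le\mathbb E\psi(\theta+Z)$ for all $\theta\in V$.

*Proof.* Put $q=\sigma^2/(m(1-m))\in(0,1]$. Given $\theta\in\mathbb R^k$, declare each row *active* independently with probability $q$. An inactive row has value $m$. An active row in group $j$ is Bernoulli with parameter $m+\sigma\theta_j/(q\sqrt n)$. This is a local alternative with effect $\theta$, and it belongs to $H_0$ when $\theta=a\mathbf 1$.

Let $A$ be the set of active rows, $K_j$ the number of them in group $j$, and $B_j$ the number of ones in group $j$. The law of $A$ does not depend on $\theta$. Given $A$ and $B$, the ones occupy uniformly random active positions within each group. So $\bar\psi_A(B)=\mathbb E[\psi_n\mid A,B]$ is the same function for every $\theta$.

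Adding a uniformly chosen element to a uniform subset gives a uniform subset. Hence $\bar\psi_A$ and $1-\bar\psi_A$ change by a factor of at most $e^{\varepsilon_n}$ when one $B_j$ changes by 1.

For $u\in\mathbb R^k$, let $\psi_{n,A}(u)$ be the value of $\bar\psi_A$ at the counts $\lfloor K_jm+\sigma\sqrt n\,u_j\rfloor$, clipped to $[0,K_j]$. Then
$$\psi_{n,A}(u)\le\exp\bigl(\varepsilon_n\sigma\sqrt n\,|u-u'|_1+k\varepsilon_n\bigr)\,\psi_{n,A}(u'),\tag{3}$$
and the same holds for $1-\psi_{n,A}$. Both inequalities pass to the average $\tilde\psi_n=\mathbb E_A\psi_{n,A}$.

Choose a subsequence along which $\tilde\psi_n$ converges at all rational points. By (3) it converges everywhere. The limit $\psi_\infty$ satisfies the inequalities of Definition 4 on $\mathbb R^k$, with $|\cdot|_1$ in place of $\|\cdot\|$.

The power of $\psi_n$ equals $\mathbb E\psi_{n,A}(X)$, where $X_j=(B_j-K_jm)/(\sigma\sqrt n)$. Since $K_j/n\to q$ in probability, the binomial central limit theorem applies conditionally on $A$. Quantile coupling gives a standard Gaussian $Z$, independent of $A$, with $X-\theta-Z\to0$ in probability. By (3), the power converges along the subsequence to $\mathbb E\psi_\infty(\theta+Z)$. Consequently, for all $\theta$, $\omega$ and $a$,
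$$\mathbb E\psi_\infty(a\mathbf 1+Z)\le\alpha,\qquad\mathbb E\psi_\infty(\omega\theta+a\mathbf 1+Z)\ge\Pi(\theta).\tag{4}$$

We finish with the averaging argument of Hunt and Stein [13]. Average $\psi_\infty(\omega u+a\mathbf 1)$ over all $\omega$ and over $a\in[-R,R]$. The averages are symmetric and satisfy (4) and the privacy inequalities. They are equicontinuous, so they converge pointwise to some $\psi$ along a sequence $R\to\infty$.

Shifting $u$ by $b\mathbf 1$ changes an average by at most $|b|/R$, so $\psi$ is invariant under such shifts. We may therefore replace $|u-u'|_1$ by $\min_b|u-u'-b\mathbf 1|_1=\|u-u'\|$. The restriction of $\psi$ to $V$ is the required test. ∎

*Proof of Theorem 4.* Both $\Pi$ and $\beta$ are unchanged by common shifts, so take $\theta\in V$. Cases (i) and (ii) follow from Lemma 2 and Theorem 5. The statement about Algorithm 1 follows from Theorem 3.

Now let $c\le0.14$ and define $\tau$ by $1-1/\tau=2\sqrt\pi c\le\frac12$. Then $\tau-1\le4\sqrt\pi c$. Along a segment of unit speed in $\|\cdot\|$, any $c$-private test has $|\psi'|\le c\min(\psi,1-\psi)\le c/2$ almost everywhere. Since $\mathbb E\|Z\|\le k\sqrt{2/\pi}$,
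$$|\mathbb E\psi(\theta+\tau Z)-\mathbb E\psi(\theta+Z)|\le\tfrac c2(\tau-1)\,\mathbb E\|Z\|\le2\sqrt2\,kc^2.$$
Apply this to $\psi^*$ and to the test from Lemma 2, and use Theorem 5(iii). The total loss is at most $4\sqrt2\,kc^2\le6kc^2$. ∎

## 5 Other considerations

### 5.1 Varying the exponent

For $k\ge3$ and $q>0$, the norm $\|u\|$ is not a function of $\sum_j|u_j-\bar u|^q$. By the strict inequality in Theorem 5(i), when $c\le c_k$, every $c$-private level-$\alpha$ test based on such a sum has smaller power than $\psi^*$ at every $\theta\ne0$. This includes $q=1$. So the exponent chosen in [1] is the right one, but the center should be the median.

### 5.2 Weak privacy

Some restriction on $c$ is needed in case (i).

**Proposition 3.** Fix $k\ge3$, $\alpha$, and a nonzero $\theta\in V$. For all large $c$, some symmetric $c$-private level-$\alpha$ test has more power than $\psi^*$ at $\theta$.

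*Proof.* The function $L(u)=\frac1{k!}\sum_\omega e^{\langle\omega\theta,u\rangle}$ is smooth, convex and tends to infinity (see (5) below). Let $A$ be its sublevel set with $\gamma(A)=1-\alpha$. The boundary of $A$ is smooth, whereas a $\|\cdot\|$-ball is a polytope of dimension at least 2. Apply the Neyman–Pearson lemma to the uniform mixture of the $\gamma_{\omega\theta}$. It shows that rejecting outside $A$ is strictly more powerful than rejecting outside the ball of the same measure.

Let $D$ be the signed $\|\cdot\|$-distance to $\partial A$, positive outside $A$. Choose $t_c$ so that $G(cD-t_c)$ has size $\alpha$. This test is symmetric and $c$-private. As $c\to\infty$ it converges almost everywhere to the first of the two public tests, while $\psi^*$ converges to the second. ∎

### 5.3 Unequal group sizes

When group sizes are private, the test of [1] is calibrated as though they were equal. This relies on the conjecture, stated there without a complete proof, that equal sizes give the largest critical value.

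Fix $\varepsilon$ and a nondegenerate null distribution, and let $n_j/N\to p_j$. Then the noisy statistic $\widehat{F_1}/\sqrt N$ converges in law to a multiple of $D_p=\sum_j|\xi_j|$, where $\xi\sim\mathcal N(0,\operatorname{diag}(p)-pp^\top)$. The multiple does not depend on $p$. The next result therefore disproves the conjecture at all sufficiently small levels. It does not decide the case $\alpha=0.05$.

**Proposition 4.** For every $k\ge3$ and all large $t$, some $p$ with positive entries has $\Pr[D_p>t]>\Pr[D_{\rm unif}>t]$.

*Proof.* Write $\xi(A)=\sum_{j\in A}\xi_j$. Then $D_p=\max_A2\xi(A)$, and $2\xi(A)$ has variance $1-(1-2p(A))^2$. Let $\bar\Phi$ be the standard normal tail. A union bound gives $\Pr[D_{\rm unif}>t]\le(b+o(1))\bar\Phi(t)$, where $b=\binom k{k/2}$ for even $k$ and $b=0$ for odd $k$. In both cases $b<2^{k-1}$.

Now take $p_3=\dots=p_k=\eta=t^{-3/2}$ and $p_1=p_2$. There are $2^{k-1}$ sets $A$ containing exactly one of the indices 1 and 2. For each of them $2\xi(A)$ has variance $1-O(\eta^2)$. Since $t^2\eta^2\to0$, we get $\Pr[2\xi(A)>t]\sim\bar\Phi(t)$.

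For two distinct such sets, $1_A-1_{A'}$ is integer-valued and nonconstant. So $\xi(A)-\xi(A')$ has variance at least $\eta/2$, and by the parallelogram law $\xi(A)+\xi(A')$ has variance at most $1-\eta/2$. Since $t^2\eta\to\infty$, the two events occur together with probability $o(\bar\Phi(t))$. Bonferroni's inequality gives $\Pr[D_p>t]\ge(2^{k-1}-o(1))\bar\Phi(t)$. ∎

Our test can be adapted to unknown sizes without any such conjecture. Use
$$SM'=\min_{a\in[0,1]}\frac{\sum_jn_j|\bar y_j-a|}{2\max(a,1-a)}.$$
For each $a$, replacing a row changes the numerator by at most the denominator, so the sensitivity is at most 1.

Under $H_0$ or a local alternative, the minimum is $O_P(\sqrt N)$, while the numerator is at least $N|\bar y-a|$. The minimizer is therefore $\bar y+o_P(1)$. Along null sequences whose mean, variance and group proportions converge to $m$, $\sigma^2$ and $p$, this gives
$$\frac{SM'}{\sqrt N}\Rightarrow\frac{\sigma\min_a\sum_j|\sqrt{p_j}Z_j-p_ja|}{2\max(m,1-m)}.$$
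This law is continuous on the compact set of parameters, and the budget $(1-\rho)\varepsilon$ suffices to estimate them all consistently. The proof of Theorem 3 then shows that plugging in these estimates gives asymptotic level $\alpha$, uniformly over all designs.

For a balanced design the limiting power is that of Algorithm 1 with $c$ replaced by $c/(2\max(m,1-m))$. When $m=\frac12$, as in the main experiment of [1], this version also attains the bound of Theorem 4.

## A Appendix: Ordering for all effects

We prove Proposition 1. The difficulty is that a single $\kappa_k$ must work for arbitrarily small and arbitrarily large effects, and for sets whose probability is arbitrarily close to 0 or 1.

Write $\operatorname{avg}$ for the average over permutations $\omega$. Put $d=k-1$ and $L_\theta(u)=\operatorname{avg}e^{\langle\omega\theta,u\rangle}$. For $\theta,u\in V$, the variable $Y=\langle\omega\theta,u\rangle$ has average 0 and mean square $|\theta|^2|u|^2/d$. Averaging the inequality $(\max Y-Y)(Y+|\theta||u|)\ge0$ gives
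$$\max_\omega\langle\omega\theta,u\rangle\ge|\theta||u|/d.\tag{5}$$
When $\theta,u\in W$, the maximum is $\langle\theta,u\rangle$, by the rearrangement inequality. Since $L_\theta-1=\operatorname{avg}(e^Y-1-Y)$, we also have
$$\frac{|\theta|^2|u|^2}{2d^2k!}\le L_\theta(u)-1\le|\theta|^2|u|^2e^{|u|}\qquad(|\theta|\le1).\tag{6}$$

Let $U$ be increasing and let $K=V\setminus U$. If $u\in K$ and $0\le r\le1$, then $ru\in K$. Under $\gamma$ the length and direction of $u$ are independent. Chebyshev's association inequality on each ray therefore gives, for nondecreasing $\chi\ge0$,
$$\int_K\chi(|u|)\,d\gamma\le\gamma(K)\int\chi(|u|)\,d\gamma.\tag{7}$$

We first treat $w=1$, with a quantitative margin.

**Lemma 3.** For each $p\in(0,1)$ there is $\eta=\eta(k,p)>0$ such that, for all $\theta\in V$ and all increasing $U$ with $\gamma(U)\ge p$,
$$\gamma_\theta(K)\le\bigl(1-\eta\min(|\theta|^2,1)\bigr)\gamma(K).$$

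*Proof.* The constants $\eta_1,\eta_2,\dots$ below are positive and depend only on $k$ and $p$. Use the spacings $x_i=u_i-u_{i+1}$ as linear coordinates on $V$, so that $W=[0,\infty)^d$.

Fix a unit vector $\theta$. For $r\ge0$, let $f_r(u)=\operatorname{avg}\varphi(u-r\omega\theta)$. By symmetry, $\gamma_{r\theta}(K)=k!\int_{K\cap W}f_r$. With $\delta_i=(\omega\theta)_i-(\omega\theta)_{i+1}$,
$$\partial_rf_r=-\sum_i\partial_{x_i}J_i,\qquad J_i=\operatorname{avg}\bigl[\delta_i\,\varphi(u-r\omega\theta)\bigr].$$
Let $u^{(i)}$ be $u$ with coordinates $i$ and $i+1$ replaced by their mean. Pairing permutations that differ by the swap of these coordinates gives
$$J_i=\varphi(u)e^{-r^2/2}\operatorname{avg}\Bigl[\delta_i\sinh(r\delta_ix_i/2)\,e^{r\langle\omega\theta,u^{(i)}\rangle}\Bigr].\tag{8}$$
So $J_i\ge0$ on $W$, and $J_i$ vanishes at $x_i=0$ and as $x_i\to\infty$.

When the other coordinates $x_{-i}$ are fixed, $K\cap W$ is a possibly empty interval in $x_i$, running from 0 to some $t_i(x_{-i})\in[0,\infty]$. Integrating along these intervals gives
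$$-\frac d{dr}\gamma_{r\theta}(K)=\eta_1\sum_i\int J_i\big|_{x_i=t_i}\,dx_{-i}\ge0.\tag{9}$$

Choose a ball centered at 0 with $\gamma$-measure at least $1-p/2$, and a cube $[0,B]^d$ containing its intersection with $W$. The ball contains mass at least $p/2$ of $U$. By (7) it contains at least half the mass of $K$. Let $z$ be the fraction of the cube's volume occupied by $K$. Since $\varphi$ is bounded, $z\ge\eta_2\gamma(K)$ and $1-z\ge\eta_2$.

We have $\delta\sinh(r\delta x/2)\ge r\delta^2x/2$ for $x\ge0$, and $\operatorname{avg}\delta_i^2=2/d$. So (8) gives $J_i\ge\eta_3rx_i$ on the cube when $r\le1$.

Under the uniform law on the cube, the conditional variance of $1_K$ given $x_{-i}$ is at most $(t_i/B)1\{t_i<B\}$. The Efron–Stein inequality [14] states that $\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}(f\mid x_{-i})$ for a square-integrable function of independent variables. Hence, for $r\le1$, the right side of (9) is at least
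$$\eta_4\,r\,z(1-z)\ge\eta_5\,r\,\gamma(K).$$
Integrate in $r$, using (9) alone for $r>1$. ∎

*Proof of Proposition 1.* Let $\log w$ be $\kappa$-Lipschitz, with $\kappa\le1/(4d)$, and normalize so that $w(0)=1$. Constants $C$ depend only on $k$. By symmetry,
$$\nu_\theta(U)=\frac{\int_UL_\theta\,d\nu_0}{\int L_\theta\,d\nu_0}.\tag{10}$$
Also, the density of $\nu_\theta$ at $\theta+z$ lies between
$$\frac{e^{-\kappa|z|}\varphi(z)}{\mathbb Ee^{\kappa|Z|}}\quad\text{and}\quad\frac{e^{\kappa|z|}\varphi(z)}{\mathbb Ee^{-\kappa|Z|}}.\tag{11}$$
The first two cases determine a radius $R=R(k)$.

**Case 1: $U\subseteq\{|u|>R\}$ and $0<|\theta|\le1$.** By (6), $\int L_\theta\,d\nu_0\le1+C|\theta|^2$, while $L_\theta\ge1+R^2|\theta|^2/(2d^2k!)$ on $U$. For large $R$, (10) gives $\nu_\theta(U)>\nu_0(U)$.

**Case 2: $U\subseteq\{|u|>R\}$ and $|\theta|>1$.** By symmetry we may take $\theta\in W$. Put $\theta'=\theta/|\theta|$. Then $\theta-\theta'\in W$, so $U$ contains $(U\cap W)+\theta-\theta'$. By (11), (5) and the symmetry of $U$,
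$$\nu_\theta(U)\ge\frac1C\int_{U\cap W}e^{-\kappa|u-\theta'|}\varphi(u-\theta')\,du\ge\frac1C\int_Ue^{(1/d-\kappa)|u|}\,d\gamma.$$
On the other hand, $\nu_0(U)\le C\int_Ue^{\kappa|u|}\,d\gamma$. So $\nu_\theta(U)/\nu_0(U)\ge e^{R/(2d)}/C$, which exceeds 1 for large $R$.

Fix $R$ large enough for both cases. Any remaining $U$ contains $u+W$ for some $u$ with $|u|\le R$. Hence
$$\gamma(U)\ge p:=\min_{|u|\le R}\gamma(u+W)>0.$$
Let $\eta$ be the constant that Lemma 3 gives for this $p$. It depends only on $k$. It remains to show that $\nu_\theta(K)<\nu_0(K)$.

**Case 3: $\gamma(U)\ge p$ and $0<|\theta|\le1$.** Let $M=(L_\theta-1)/|\theta|^2$. By (10), $\nu_\theta(K)-\nu_0(K)$ has the sign of
$$\Delta(w)=\int_KMw\,d\gamma\int w\,d\gamma-\int_Kw\,d\gamma\int Mw\,d\gamma.$$
Lemma 3 gives
$$\Delta(1)=|\theta|^{-2}e^{|\theta|^2/2}\bigl(\gamma_\theta(K)-\gamma(K)\bigr)\le-\eta\gamma(K).$$
We have $0\le M\le|u|^2e^{|u|}$ and $|w-1|\le\kappa|u|e^{|u|}$. By (7), each integral over $K$ is at most $C\gamma(K)$, and it changes by at most $C\kappa\gamma(K)$ when $w$ is replaced by 1. Each integral over $V$ is at most $C$ and changes by at most $C\kappa$. Thus $\Delta(w)\le(C\kappa-\eta)\gamma(K)$.

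**Case 4: $\gamma(U)\ge p$ and $|\theta|>1$.** Put $s=(1-\kappa)^{-1/2}$. Since $\kappa|z|\le\kappa/2+\kappa|z|^2/2$, (11) gives
$$\nu_\theta(K)\le(1+C\kappa)\Pr[\theta+sZ\in K].$$
If $\theta+sZ\in K$, then $\theta/s+Z\in K$. Since $|\theta/s|^2\ge\frac12$, Lemma 3 yields
$$\nu_\theta(K)\le(1+C\kappa)(1-\eta/2)\gamma(K).$$
By (7) and the bound on $|w-1|$, we also have $\nu_0(K)\ge(1-C\kappa)\gamma(K)$.

Since $\gamma(K)>0$, Cases 3 and 4 both give $\nu_\theta(K)<\nu_0(K)$ once $\kappa$ is below a constant depending only on $k$. ∎

## B Appendix: Ordering with explicit constants

We prove Proposition 2 with the heat-flow transport map of Kim and Milman [15]. This map has been used to obtain Lipschitz transports onto log-Lipschitz perturbations of Gaussian measures [16, 17]. Here we use permutation symmetry to compare all the spacings at once with a one-dimensional flow.

Call $e=(e_j-e_l)/\sqrt2$, with $j\ne l$, a *root*. Swapping coordinates $j$ and $l$ is the reflection in $e^\perp$. Write $u^\downarrow\in W$ for the sorted version of $u$.

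**Lemma 4 (Comparison of Spacings).** Let $f_0,f_1$ be symmetric densities on $V$, and let $q_0,q_1$ be even densities on $\mathbb R$. Assume all four are positive and bounded, with finite second moments. Suppose that:

- for every root $e$ and every $y\in V$ orthogonal to $e$, the ratio $f_i(y+xe)/q_i(x)$ is nonincreasing in $x\ge0$ when $i=0$, and nondecreasing when $i=1$;
- $|x|$ is stochastically at least as large under $q_1$ as under $q_0$.

Then there is a coupling of $X_0\sim f_0$ and $X_1\sim f_1$ with $X_1^\downarrow-X_0^\downarrow\in W$.

*Proof.* A superscript $t$ denotes convolution with the centered Gaussian law of covariance $tI$.

We first check that the monotonicity of the ratios survives this convolution. Fix $e$ and $y$, and omit the index $i$. Let $r(x')$ be the average of $f(y'+x'e)$ over $y'\sim\mathcal N(y,tI)$ in $e^\perp$. Then $r$ is even, and $r/q$ has the assumed monotonicity on $[0,\infty)$. The ratio $f^t(y+xe)/q^t(x)$ is the mean of $r/q$ under the density on $[0,\infty)$ proportional to
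$$q(x')\,e^{-x'^2/(2t)}\cosh(xx'/t).$$
For $b\ge a\ge0$, the function $\cosh(bx')/\cosh(ax')$ is nondecreasing on $[0,\infty)$. So these densities increase stochastically with $x\ge0$. It follows that, for $x>0$,
$$\partial_e\log f_0^t(y+xe)\le(\log q_0^t)'(x),\qquad\partial_e\log f_1^t(y+xe)\ge(\log q_1^t)'(x).\tag{12}$$

For each of the four densities, here written $f$, consider the differential equation
$$\dot u=-\tfrac12\nabla\log f^t(u),\qquad t>0.$$
The vector $t\nabla\log f^t(u)$ is the mean of $X-u$ when $X\sim f$ is reweighted by $e^{-|X-u|^2/(2t)}$. This weight decreases with $|X-u|$, so $|\nabla\log f^t(u)|\le\mathbb E|X-u|/t$. The field is thus smooth with linear growth, and its flow exists between any two positive times. The heat equation is the continuity equation of this field, so the flow from time $T$ back to time $1/T$ carries $f^T$ to $f^{1/T}$.

Start the flows for $f_0$ and $f_1$ at time $T>1$ from the same point $\sqrt TZ$. Let $X_{0,T}$ and $X_{1,T}$ be their positions at time $1/T$. The total variation distance between $f_i^T$ and $\mathcal N(0,TI)$ is $O(T^{-1/2})$, and a map cannot increase that distance. Hence $X_{i,T}\Rightarrow f_i$ as $T\to\infty$.

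Similarly, let $Q_{i,T}(z)$ be the position at time $1/T$ of the flow for $q_i$ started at $\sqrt Tz$. This map is continuous and increasing, and it carries $\mathcal N(0,1)$ to a law converging to $q_i$. So $Q_{i,T}(z)$ converges to $Q_i(z)$, the quantile of $q_i$ at level $\Phi(z)$. By the second hypothesis, $Q_1(z)\ge Q_0(z)$ for $z\ge0$.

By symmetry, the flows on $V$ preserve each hyperplane $e^\perp$. The coordinates of $X_{0,T}$ and $X_{1,T}$ are therefore in the same order as those of $Z$. Take any root with $z=\langle Z,e\rangle>0$. In reversed time, the $e$-coordinate of the $i$-th flow stays positive and has derivative $\frac12\partial_e\log f_i^t$. By (12) and the comparison principle for scalar differential equations,
$$\langle X_{0,T},e\rangle\le Q_{0,T}(z),\qquad\langle X_{1,T},e\rangle\ge Q_{1,T}(z).$$
Thus, almost surely, every spacing of $X_{1,T}^\downarrow-X_{0,T}^\downarrow$ has nonnegative lower limit. The pairs $(X_{0,T},X_{1,T})$ are tight, and any weak limit point is the required coupling. ∎

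*Proof of Proposition 2.* Put $\lambda=\sqrt2c$ and take any $0\le\delta\le\min_{j\ne l}|\theta_j-\theta_l|/\sqrt2$. Let $f_0$ be the density of $\nu_0$, and let $f_1$ be the average over permutations of the density of $\nu_{\theta,\tau}$. This averaging does not change the integral of a symmetric function. Define
$$q_0(x)\propto e^{-x^2/2+\lambda|x|},\qquad q_1(x)\propto e^{-x^2/(2\tau^2)-\lambda|x|}\cosh(\delta x/\tau^2).\tag{13}$$

Since $\|e\|\le\sqrt2$, the function $\log w(y+xe)$ is $\lambda$-Lipschitz in $x$. Hence $f_0(y+xe)/q_0(x)$ is nonincreasing for $x\ge0$. Pairing permutations that differ by the reflection in $e^\perp$ gives
$$f_1(y+xe)\propto w(y+xe)\,e^{-x^2/(2\tau^2)}\sum_\omega e^{\langle\omega\theta,y\rangle/\tau^2}\cosh\bigl(\langle\omega\theta,e\rangle x/\tau^2\bigr).$$
Every $|\langle\omega\theta,e\rangle|$ is at least $\delta$, so $f_1(y+xe)/q_1(x)$ is nondecreasing for $x\ge0$. This verifies the first hypothesis of Lemma 4.

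For the second, note that $\log(q_1/q_0)$ is convex on $[0,\infty)$. If $q_1(0)\le q_0(0)$, then $\{x\ge0:q_1(x)\le q_0(x)\}$ is an interval containing 0, which gives the stochastic order. Both expressions in (13) equal 1 at $x=0$, so we need only compare their integrals. With $I(z)=\int_0^\infty e^{-x^2/2+zx}\,dx$, the condition $q_1(0)\le q_0(0)$ becomes
$$\tau\bigl[I(\delta/\tau-\lambda\tau)+I(-\delta/\tau-\lambda\tau)\bigr]\ge2I(\lambda).\tag{14}$$

**Condition (ii).** Here $\tau=1$. Since $\sqrt\pi\log2<1.23$, we may take $\delta=2\lambda+\sqrt{\pi/2}\,\log2$. The function $\log I$ is convex, with derivative $\sqrt{2/\pi}$ at 0. Therefore
$$I(\delta-\lambda)\ge I(\lambda)\,e^{\sqrt{2/\pi}\,(\delta-2\lambda)}=2I(\lambda),$$
and (14) holds.

**Condition (iii).** Take $\delta=0$. The function $h(z)=1/I(-z)$ is the hazard rate of the standard normal law. It satisfies $0<h'<1$ and $h(0)=\sqrt{2/\pi}$. Condition (14) now reads $h(\lambda\tau)/\tau\le h(-\lambda)$. The left side is at most $h(0)/\tau+\lambda$, and the right side is at least $h(0)-\lambda$. So (14) holds when $1-1/\tau\ge2\lambda/h(0)=2\sqrt\pi\,c$.

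In both cases Lemma 4 gives a coupling under which $H(X_1)\ge H(X_0)$ for every increasing $H$. Taking expectations completes the proof. ∎
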